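# The Price of Partial Adaptivity: Sharp Nonconvex Convergence Rates for Padam

Claude

*Autonomous unpublished manuscript*

## Abstract

Padam interpolates between momentum SGD and Amsgrad through an exponent $p\in[0,1/2]$. When cumulative stochastic gradients grow like $T^s$, its known nonconvex rate is $O(d^{1/2}/T^{3/4-s/2}+d/T)$ for $p\le 1/4$. The hidden constant can be infinite for sparse gradients. We prove the rate $O(d^{1/2}/T^{1-s-p(1-2s)}+d^{(2+2p)/3}/T)$ for every $p\in[0,1/2]$. The proof needs no lower bound on the second moment estimate and no relation between the momentum parameters, and the bound can be informative when $d\gg T$. We also construct instances on which no constant step size improves the leading term. This determines the worst-case rate for every $p$ and $s$ in fixed dimension $d\ge3$, and uniformly over all $d\ge 3$ when $s\ge1/3$.

## 1 Introduction

Adagrad [Duchi et al., 2011], Adam [Kingma and Ba, 2015] and Amsgrad [Reddi et al., 2018] give each coordinate its own learning rate. Chen et al. [2020] argued that this adaptation can be excessive. Their method, Padam, divides by the $p$-th power of the second moment estimate instead of its square root. For bounded stochastic gradients with $\|g_{1:T,i}\|_2\le GT^s$, and for $p\le1/4$, they bounded the expected squared gradient norm by
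$$O\Big(\frac{d^{1/2}}{T^{3/4-s/2}}+\frac dT\Big).\tag{1}$$

This guarantee has three weaknesses. It does not distinguish between values of $p$ in $[0,1/4]$, although their image classification experiments use $p=1/8$. It is vacuous when the dimension $d$ exceeds the number of iterations $T$. Finally, its constant involves $\mathbb E\|\hat v_1^{-p}\|_1$, which for $p>0$ is infinite if some coordinate of the first gradient vanishes with positive probability. We therefore ask:

*What is the true worst-case rate of Padam, and how does it depend on $p$?*

Our contributions are as follows.

- For all $p\in[0,1/2]$ and all fixed $\beta_1,\beta_2\in[0,1)$, we prove the rate
$$O\Big(\frac{d^{1/2}}{T^{1-s-p(1-2s)}}+\frac{d^{(2+2p)/3}}{T}\Big),\tag{2}$$
with no dependence on $\hat v_1$. The first term improves (1) polynomially when $p<1/4$ and $s<1/2$. The second is sublinear in $d$ for every $p<1/2$.
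- We prove a lower bound matching the first term whenever that term is below the trivial bounds. Adaptivity of degree $p$ thus costs exactly a factor $T^{p(1-2s)}$. Both bounds extend to a stabilizer $\epsilon$ in the denominator.
- We show that the second term cannot be removed: it cannot be made smaller than $d^{1/2+p}/T$.

### 1.1 Additional Related Work

Apart from Chen et al. [2020], the closest result is that of Zhou et al. [2024]. They obtain (1) for Amsgrad with a stabilizer $\epsilon>0$, from a bound whose coefficients grow like $\epsilon^{-1/2}$. Chen et al. [2019] and Alacaoglu et al. [2020] give $\tilde O(T^{-1/2})$ rates for Amsgrad that depend on the inverse of an initial second moment estimate. Wang et al. [2023] match the oracle lower bound of Arjevani et al. [2023] using Adam with horizon-dependent $\beta_2$. Jiang et al. [2024] give upper and lower bounds for Adagrad in the $\ell_1$ norm. These results do not determine the dependence on $p$ and $s$.

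Our proofs use several earlier ideas. The auxiliary sequence that removes momentum follows Yang et al. [2016] and Chen et al. [2020]. Treating small step sizes with an almost linear function is standard in lower bounds; see Crawshaw and Liu [2025] and Kim [2026]. The latter also exploits a denominator that remembers an outlier. The wrong-way drift caused by rare large gradients goes back to Reddi et al. [2018]. Our main hard instance contains a discrete version of the ratchet of Büttiker [1987] and Landauer [1988], in which position-dependent noise creates directed motion in a periodic potential.

Sections 2 and 3 describe the algorithms. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

**Notation:** Powers, quotients and maxima of vectors are taken coordinatewise. A quotient with zero numerator is zero. We write $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$ and $z_+=\max\{z,0\}$. The positive constants $C,c_*,T_0$, and those hidden in $O$ and $\Theta$ from Section 4 on, depend only on $\beta_1,\beta_2$. The value of $C$ may change between lines.

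## 2 Review of Adaptive Gradient Methods

Given stochastic gradients $g_t$, Adam maintains
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\tag{3}$$
and moves along $-m_t/\sqrt{v_t}$. Amsgrad replaces $v_t$ by
$$\hat v_t=\max(\hat v_{t-1},v_t),\tag{4}$$
so its effective learning rates never increase. Momentum SGD moves along $-m_t$.

## 3 The Partially Adaptive Algorithm

> **Algorithm 1 (Padam).**
> **Input:** $x_1\in\mathbb R^d$, $T\ge2$, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $p\in[0,1/2]$, $\epsilon\ge0$.
> Set $m_0=v_0=\hat v_0=0$.
> For $t=1,\dots,T$: draw $g_t=\nabla f(x_t;\xi_t)$, apply (3) and (4), and set $x_{t+1}=x_t-\alpha m_t/(\hat v_t+\epsilon)^p$.
> **Output:** $x_{\rm out}$, uniform on $x_2,\dots,x_T$.

The main theorem of Chen et al. [2020] concerns $\epsilon=0$, which is our main case. We allow $\epsilon>0$ in order to cover the algorithm of Zhou et al. [2024] as well.

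The intuition for (2) is as follows. The growth condition makes a typical gradient entry of size $GT^{s-1/2}$, but it permits an entry of size $G$. Since (4) remembers such an entry forever, two effective learning rates can differ by a factor $T^{p(1-2s)}$. Noise injects energy through the fast coordinate, and the slow coordinate needs a large gradient to dissipate it. Section 5 shows that a nonconvex objective can carry out this transfer.

## 4 Convergence Analysis of the Algorithm

We minimize $f(x)=\mathbb E_\xi f(x;\xi)$ using independent samples $\xi_t$ and unbiased gradients. Fix $\Delta>0$ with $f(x_1)-\inf f\le\Delta$.

**Assumption 4.1 (Bounded Gradient).** $\|\nabla f(x;\xi)\|_\infty\le G$ for all $x,\xi$.

**Assumption 4.2 ($L$-smooth).** $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$.

**Assumption 4.3 (Growth).** For a given $s\in[0,1/2]$, $\frac1d\sum_{i=1}^d\mathbb E\|g_{1:T,i}\|_2^2\le G^2T^{2s}$.

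The first two assumptions are those of Chen et al. [2020]. The third is weaker than their condition
$$\|g_{1:T,i}\|_2\le GT^s\quad\text{almost surely, for every }i.\tag{5}$$
Define
$$\sigma=GT^{s-1/2},\qquad \kappa=\Big(\frac{G^2}{\sigma^2+\epsilon}\Big)^p,\qquad \bar\alpha=\frac{L\alpha}{G^{2p}}.$$
When $\epsilon=0$, we have $\kappa=T^{p(1-2s)}$.

**Theorem 4.4.** Under Assumptions 4.1–4.3, for every $p\in[0,1/2]$, $\beta_1,\beta_2\in[0,1)$, $\epsilon\in[0,G^2]$ and $\alpha>0$,
$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2\le C\left(\frac{L\Delta}{T\bar\alpha}+\bar\alpha d\kappa^2\sigma^2+\min\{1,\bar\alpha\}^{\frac{1-2p}{2+2p}}\,\frac{dG^2}{T}\right).\tag{6}$$

**Remark 4.5.** Take $G=L=1$. For $\epsilon=0$ and $\beta_1<\beta_2^{2p}$, the bound of Chen et al. [2020] has order
$$\frac{\Delta}{T\alpha}+\alpha d\sigma^{\min\{1,2-4p\}}+\frac{d+\mathbb E\|\hat v_1^{-p}\|_1}{T}.$$
Each term of (6) is at most its counterpart here. The middle term becomes $\alpha d\sigma^{2-4p}$ by a short concavity argument. Most of the work concerns the last term, which comes from the correlation between $g_t$ and $\hat v_t$.

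For $p=1/2$, Zhou et al. [2024] have the terms $\alpha d\sigma/\sqrt\epsilon$ and $d/(T\sqrt\epsilon)$. Ours are the smaller $\alpha d\sigma^2/(\sigma^2+\epsilon)$ and $d/T$.

To optimize the step size, put
$$R_1=\kappa\sigma\sqrt{\frac{L\Delta d}{T}},\qquad R_2=\frac{(L\Delta)^{(1-2p)/3}(dG^2)^{(2+2p)/3}}{T}.$$

**Corollary 4.6.** In the setting of Theorem 4.4, the choice
$$\bar\alpha=\min\left\{\Big(\frac{L\Delta}{dT\kappa^2\sigma^2}\Big)^{1/2},\Big(\frac{L\Delta}{dG^2}\Big)^{(2+2p)/3}\right\}$$
gives $\mathbb E\|\nabla f(x_{\rm out})\|_2^2\le C(R_1+R_2)$. For $\epsilon=0$ this is (2).

**Remark 4.7.** For $p=1/8$ and $s=1/3$, (1) reads $d^{1/2}T^{-7/12}+d/T$, whereas (2) reads $d^{1/2}T^{-5/8}+d^{3/4}/T$. The latter tends to zero whenever $d=o(T^{5/4})$. By Corollary 5.2 below, this range of dimensions is the largest possible.

## 5 Lower Bounds

Throughout this section, $d\ge3$ and $T\ge T_0$. The parameters $L,G,\Delta>0$, $p,s\in[0,1/2]$ and $\beta_1,\beta_2\in[0,1)$ are arbitrary. We first show that the first two terms of (6) are tight for each step size.

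**Theorem 5.1.** For every $\epsilon\in[0,G^2]$ and $\alpha>0$, there is an instance with initial gap at most $\Delta$, satisfying Assumptions 4.1, 4.2 and condition (5), on which
$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2\ge c_*\min\left\{L\Delta,\ d\sigma^2,\ \frac{L\Delta}{T\bar\alpha}+\bar\alpha d\kappa^2\sigma^2\right\}.$$

Let $R^*=\inf_{\alpha>0}\sup\mathbb E\|\nabla f(x_{\rm out})\|_2^2$. The supremum is over instances with gap at most $\Delta$ that satisfy Assumptions 4.1–4.3. The statements below also hold with (5) in place of Assumption 4.3.

**Corollary 5.2.** For every $\epsilon\in[0,G^2]$,
$$c_*\min\{L\Delta,d\sigma^2,R_1\}\le R^*\le C\min\{L\Delta,d\sigma^2,R_1+R_2\}.$$
For $\epsilon=0$, let $\omega=s+p(1-2s)$ and $\bar d=dG^2/(L\Delta)$. Then
$$R^*=\Theta\left(\min\left\{L\Delta,\ \frac{dG^2}{T^{1-2s}},\ \frac{G\sqrt{L\Delta d}}{T^{1-s-p(1-2s)}}\right\}\right)$$
in each of the following cases:

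1. $s\ge1/3$ or $p=1/2$, with no upper limit on $d$.
2. $\bar d=O(T^{6\omega/(1+4p)})$. This includes $\bar d=O(1)$ for every $s$, and $\bar d\le T$ for $s\ge1/6$.

**Remark 5.3.** For $\epsilon=0$, fixed $d$ and $1/4<s<1/2$, the worst-case error has order $T^{-1+s+p(1-2s)}$. Every partially adaptive method is then polynomially faster than Amsgrad, which stays at $T^{-1/2}$. Every $p>0$ is also polynomially slower than $p=0$. Thus the growth condition gives adaptivity no worst-case advantage over momentum SGD tuned for the same class.

In very high dimension a second term is unavoidable.

**Proposition 5.4.** For $\epsilon=0$,
$$R^*\ge c_*\min\left\{L\Delta,\ d\sigma^2,\ \frac{(L\Delta)^{1/2-p}(dG^2)^{1/2+p}}{T}\right\}.$$

For example, this is polynomially larger than $R_1$ when $s=0$, $0<p<1/2$ and $\bar d=T^k$ with $1<k<2/(1+2p)$.

## 6 Conclusions and Future Work

We improved both terms in the convergence rate of Padam, removed the dependence on $\hat v_1$ and the condition $\beta_1<\beta_2^{2p}$, and proved that the new leading term is sharp.

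The exact rate remains open for $s<1/3$ in dimensions beyond those of Corollary 5.2. There our second terms have exponents $1/2+p$ and $(2+2p)/3$ in $d$. Our lower bounds concern constant step sizes and fixed $\beta_1,\beta_2$. As in Assumption 4.2, they require $L$-smoothness of $f$ only, and the individual samples may have larger smoothness constants. We do not settle whether they persist when every sample is $L$-smooth.

## A Proof of the Main Theory

Replace $f(x;\xi)$ by $LG^{-2}f(Gx/L;\xi)$. This changes $(\alpha,\epsilon,\Delta)$ to $(\bar\alpha,\epsilon/G^2,L\Delta/G^2)$ and divides gradients by $G$. We may therefore assume $G=L=1$, so that $\bar\alpha=\alpha$, $\epsilon\le1$ and $\kappa^2\ge1/2$. Throughout, set
$$r=2p,\qquad c=\sqrt{1-\beta_2},\qquad b=\frac{\beta_1}{1-\beta_1}.$$
Let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$.

### A.1 Proof of Theorem 4.4

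Define
$$a_t=\nabla f(x_t),\quad u_t=(\hat v_t+\epsilon)^{1/2},\quad S_t=\frac{\alpha m_t}{u_t^r},\quad n_t=S_{t-1}-\frac{\alpha m_{t-1}}{u_t^r},$$
and let $z_t=x_t-bS_{t-1}$. Then $S_0=0$, $z_1=x_1$, and (3) gives
$$z_{t+1}-z_t=-(1+b)S_t+bS_{t-1}=-\Big(\frac{\alpha g_t}{u_t^r}-bn_t\Big).\tag{7}$$
We need three lemmas, which are proved in Appendix B.

**Lemma A.1.** In each coordinate, $u_t$ is nondecreasing, $u_t\le\sqrt2$, and $|g_t|,|m_t|\le\min\{1,u_t/c\}$. Moreover,
$$\sum_{t=1}^T\mathbb E\|S_t\|_2^2\le W/c^2,\qquad\text{where }W=\alpha^2dT\kappa^2\sigma^2.$$

The next lemma introduces a floor $\delta$ that appears only in the analysis.

**Lemma A.2.** Let $\delta\in(0,1]$ and $D_t=\alpha\max(u_t,\delta)^{-r}$. In each coordinate,
$$\mathbb E_t\Big[a_t\Big(\frac{\alpha g_t}{u_t^r}-bn_t\Big)\Big]\ge D_{t-1}a_t^2-(1+b)|a_t|\,\mathbb E_t[D_{t-1}-D_t]-\frac{2(1+b)}{c^2}\alpha\delta^{1-r}\,\mathbb E_t[u_t-u_{t-1}].$$

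Bounding $|a_t|$ by $1$ in the middle term would lead to a term of order at least $d/T$. We instead use that the true gradient varies slowly, through a weighted discrete analogue of the classical Agmon inequality.

**Lemma A.3.** Let $M\ge D_0\ge\dots\ge D_T>0$ and $a_1,\dots,a_T\in\mathbb R$. Put
$$A=\sum_{t=1}^TD_{t-1}a_t^2,\quad B=\sum_{t=1}^T|a_t|(D_{t-1}-D_t),\quad V=\sum_{t=1}^{T-1}(a_{t+1}-a_t)^2.$$
For every integer $K\ge1$,
$$B\le2\sqrt{MA/K}+M\sqrt{KV}+M|a_1|.$$

*Proof of Theorem 4.4.* Jensen's inequality and Assumption 4.3 give
$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2\le\frac1{T-1}\sum_{t=2}^T\mathbb E\|g_t\|_2^2\le2d\sigma^2.\tag{8}$$
This proves (6) when $\alpha>1$. Assume now that $\alpha\le1$, and choose
$$\delta=\alpha^{1/(2+r)},\qquad M=\alpha\delta^{-r}=\delta^2,\qquad K=\lceil1/\delta\rceil.$$
Then $\alpha\delta^{1-r}=\delta^3$, $M/K\le\delta^3$ and $M^2K\le2\delta^3$. Let $A_i,B_i,V_i$ be the quantities of Lemma A.3 in coordinate $i$.

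**Descent.** Smoothness gives $\|\nabla f(z_t)-a_t\|_2\le b\|S_{t-1}\|_2$. Together with the first equality in (7), this yields
$$f(z_{t+1})\le f(z_t)+\langle a_t,z_{t+1}-z_t\rangle+C\big(\|S_t\|_2^2+\|S_{t-1}\|_2^2\big).$$
Sum over $t$ and take expectations. The second equality in (7), Lemmas A.1 and A.2, and $u_{T,i}-u_{0,i}\le\sqrt2$ give
$$\mathbb E\sum_iA_i\le\Delta+CW+Cd\delta^3+(1+b)\,\mathbb E\sum_iB_i.\tag{9}$$

**Bounding the correlation term.** On every sample path, Lemma A.3 and Young's inequality give
$$(1+b)B_i\le\tfrac12A_i+C\big(M/K+M^2K+V_i+a_{1,i}^2\big).$$
By smoothness, $\sum_iV_i\le\sum_t\|S_t\|_2^2$ and $\|a_1\|_2^2\le2\Delta$. Substituting into (9), we obtain
$$\mathbb E\sum_iA_i\le C(\Delta+W+d\delta^3).$$

Finally, $D_{t,i}\ge\alpha/\sqrt2$ and $\delta^3/\alpha=\alpha^{(1-r)/(2+r)}$. Dividing by $\alpha(T-1)$ proves (6). ∎

### A.2 Proof of Corollary 4.6

The chosen step size satisfies $\alpha^2dT\kappa^2\sigma^2\le\Delta$ and $d\alpha^{3/(2+2p)}\le\Delta$. Hence each term in (6) is at most $\Delta/(T\alpha)=\max\{R_1,R_2\}$. ∎

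### A.3 Proof of Theorem 5.1

The first lemma lets us prescribe the noise pointwise.

**Lemma A.4.** Let $f$ be $1$-smooth with $\|\nabla f\|_\infty\le1/8$ everywhere. Let $\xi$ take two values in $[-1,1]$ and have mean zero. Let $N:\mathbb R^d\to[-3/4,3/4]^d$ be any map. There is a smooth $\varphi$ such that $f(x;\xi)=f(x)+\xi\varphi(x)$ satisfies Assumption 4.1, and Algorithm 1 receives $g_t=\nabla f(x_t)+\xi_tN(x_t)$ for all $t\le T$.

The second lemma is the ratchet. Let $F(\theta)=\sin\theta+\frac14\sin2\theta$, so that $|F'|\le3/2$ and $|F''|\le2$.

**Lemma A.5.** For every $\Gamma>0$ there are $h_0\in(0,1]$ and $\Lambda_0>0$ with the following property. Let $0<h\le h_0$ and $\theta_1\in\mathbb R$, and let $\xi_2,\xi_3,\dots$ be independent uniform signs. For $t\ge2$, let $\theta_t,\zeta_t\in\mathbb R$ and $\lambda_t\in[0,1/100]$ be determined by $\xi_2,\dots,\xi_{t-1}$. Suppose that $|\zeta_2-\theta_1|\le\Gamma\sqrt h$, that $|\zeta_t-\theta_t|\le\Gamma\sqrt h$, and that
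$$\zeta_{t+1}=\zeta_t-h\big(F'(\theta_t)+\lambda_t\big)-2\sqrt h\,\xi_t\cos(\theta_t/2).\tag{10}$$
Then $\mathbb P(\theta_t-\theta_1\ge ht/100)\ge1/2$ whenever $ht\ge\Lambda_0$.

Our instances start at $x_1=0$ and share two components, which depend on a slope $a\in(0,1/8]$.

- The *ramp* is $H(z)=\int_{-\infty}^z\min\{a,(a+y/4)_+\}\,dy$. It is nonnegative and $\frac14$-smooth, with $H(0)=2a^2$, $0\le H'\le a$, and $H'=a$ on $[0,\infty)$.
- The *clock* is the last coordinate. It contributes $-a^2\arctan(\cdot)$ to $f$ and has no noise. It adds at most $2a^2$ to the gap. Its gradient is negative, so it increases strictly and deterministically. In particular, $x_t\ne0$ for $t\ge2$.

*Proof of Theorem 5.1.* Take $h_0,\Lambda_0$ from Lemma A.5 with $\Gamma=16(1+b)/c$. Set $\Lambda=\max\{2,16\Lambda_0\}$ and $T_0=\max\{4,2\Lambda_0/h_0\}$. Define
$$\mu=\min\Big\{\frac\Delta d,\ \sigma^2,\ \frac{\Delta}{dT\alpha}+\alpha\kappa^2\sigma^2\Big\},\qquad a^2=c_0\mu,$$
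where $c_0\le c^2/64$ is a sufficiently small constant depending only on $\beta_1,\beta_2$. Thus $a\le c\sigma/8$.

Besides the clock, we use $k=\lfloor(d-1)/2\rfloor\ge d/4$ pairs of coordinates $(w,y)$. Any remaining coordinate is unused. The objective is the clock term plus one copy of a function $P(w,y)$ for each pair. All pairs share the same uniform sign $\xi_t$, so they evolve identically. It suffices to prove $\mathbb E\|\nabla f(x_{\rm out})\|_2^2\ge ka^2/8$.

**Freezing the learning rates.** In both cases below we will have
$$\|\nabla f\|_\infty\le c\sigma/8\ \text{ everywhere},\qquad\|g_t\|_\infty\le c\sigma/8\ \text{ for }t\ge2.\tag{11}$$
On each pair set $N(0)=(\sigma/2,1/2)-\nabla P(0,0)$. Then $\|N(0)\|_\infty\le5/8$, so Lemma A.4 applies. Condition (5) holds because $T\sigma^2\ge1$ and
$$\|g_{1:T,i}\|_2^2\le(3/4)^2+T\sigma^2/64\le T\sigma^2.$$

From now on we condition on $\xi_1=1$, which has probability $1/2$. On each pair $g_1=(\sigma/2,1/2)$. By (11) and induction, $v_t\le v_1=c^2g_1^2$ on these coordinates. The effective learning rates of $w$ and $y$ are therefore the constants
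$$\eta=\alpha(c^2\sigma^2/4+\epsilon)^{-p},\qquad\eta'=\alpha(c^2/4+\epsilon)^{-p}.$$
They satisfy
$$\eta\ge\alpha\kappa\ge\alpha/2,\qquad\eta'\le\min\{\eta,2\alpha/c\}.\tag{12}$$
In both cases, every stochastic gradient in the $y$ coordinate will be at least $-a$. Hence
$$y_t\le\eta'at.\tag{13}$$

**Case 1: $\alpha\mu T\le\Lambda\Delta/d$.** Take $P(w,y)=H(\eta'aT-y)$, with $N=0$ away from the origin. Smoothness and (11) are immediate. For small $c_0$, the gap is at most
$$d(2a^2+\eta'a^2T)\le c_0(2+2\Lambda/c)\Delta\le\Delta.$$
By (13), $\partial_yP=-a$ at every $x_t$ with $t\le T$. The unconditional expected squared gradient norm is thus at least $ka^2/2$.

**Case 2: $\alpha\mu T>\Lambda\Delta/d$.** Since $\mu\le\Delta/d$, we have $\alpha T>\Lambda$. Also $\Delta/(dT\alpha)<\mu/2$, so
$$\mu\le\sigma^2\min\{1,2\alpha\kappa^2\}.\tag{14}$$
Set
$$h=\min\{\eta/4,h_0\},\qquad\nu=\frac{c\sigma}{32},\qquad\ell=\frac{\eta\nu}{\sqrt h},\qquad\gamma=\sqrt{\eta'/\eta}\le1.$$
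By (12), $h/\gamma^2\ge\min\{c\alpha\kappa^2/8,h_0\}$. Comparing with (14), a small enough $c_0$ ensures
$$\gamma a\le\nu\sqrt h/100.\tag{15}$$

Let $\theta_1$ be a global minimizer of $F$, write $\theta=\theta_1+w/\ell$, and define
$$P(w,y)=\eta\nu^2F(\theta)+H(\gamma w-y).$$
For $x\neq 0$, let $N(x)=(2\nu\cos(\theta/2),0)$ on each pair.

The smoothness constant of $P$ is at most $2h/\eta+(1+\gamma^2)/4\le1$. The gap is at most $2da^2\le\Delta$. For $t\ge2$, the stochastic gradient in the $w$ coordinate is
$$g^w_t=\nu\sqrt h\big(F'(\theta_t)+\lambda_t\big)+2\nu\xi_t\cos(\theta_t/2),\qquad\lambda_t=\frac{\gamma H'(\gamma w_t-y_t)}{\nu\sqrt h}.$$
By (15), $\lambda_t\in[0,1/100]$. Both $|g_t^w|$ and $|\partial_wP|$ are therefore at most $4\nu=c\sigma/8$, which verifies (11).

The update of $w$ reads $\theta_{t+1}=\theta_t-(\sqrt h/\nu)m_t^w$. Put $\zeta_t=\theta_t-b(\sqrt h/\nu)m_{t-1}^w$. Then
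$$\zeta_{t+1}-\zeta_t=-(\sqrt h/\nu)g_t^w,$$
which is (10) for $t\ge2$. Since $|g^w_1|,|m_t^w|\le\sigma/2=16\nu/c$, the remaining hypotheses of Lemma A.5 hold.

For $t\ge T/2$ we have $ht\ge\min\{\Lambda/16,h_0T_0/2\}\ge\Lambda_0$. So with conditional probability at least $1/2$,
$$\gamma w_t\ge\frac{\gamma\eta\nu\sqrt h\,t}{100}\ge\gamma^2\eta at=\eta'at\ge y_t,$$
where we used (15) and (13). On this event $\partial_yP=-a$ in every pair. At least half of the output indices satisfy $t\ge T/2$. Removing the conditioning gives the bound $ka^2/8$. ∎

### A.4 Proof of Corollary 5.2

The lower bound follows from Theorem 5.1 and the AM–GM inequality.

For the upper bound, Corollary 4.6 and (8) give two of the three terms. Lemma A.1 gives $\|x_t-x_1\|_2\le C\alpha T\sqrt d$ on every instance. Letting $\alpha\to0$ and using $\|\nabla f(x_1)\|_2^2\le2\Delta$ shows that $R^*\le2\Delta$.

For $\epsilon=0$ we have $R_1=\Delta\bar d^{1/2}T^{\omega-1}$ and $R_2/R_1=\bar d^{(1+4p)/6}T^{-\omega}$. This proves case 2. Note that $s\ge1/6$ implies $6\omega\ge1+4p$.

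In case 1 we have $\omega\ge(1+p)/3$, and therefore
$$\frac{6\omega}{1+4p}-(2-2\omega)\ge\frac{2(1-2p)^2}{3(1+4p)}\ge0.$$
If $R_2>R_1$, it follows that $\bar d>T^{2-2\omega}$, so $R_1>\Delta$. In that event neither $R_1$ nor $R_2$ affects the minimum. ∎

### A.5 Proof of Proposition 5.4

If $\Delta/d\ge1/T$, then $\Delta^{1/2-p}d^{1/2+p}/T\le\sqrt{\Delta d}\,T^{p-1}\le R_1$, and Corollary 5.2 applies. Otherwise, fix any $\alpha>0$ and set $a=\frac c8\sqrt{\Delta/d}\le\frac{c}{8\sqrt T}$.

**The instance.** Let $f$ be the clock term plus a copy of $H$ in each other coordinate. The gap is at most $2da^2\le\Delta$. The non-clock coordinates evolve identically, and we call their common value $y_t$.

Let starred quantities describe the run in which every non-clock gradient equals $-a$. Then $y_t^*\ge0$, $m_t^*\le-(1-\beta_1)a$ and $0<u_t^*\le a$. Set $N=1/2-a$ in the non-clock coordinates at $x_1^*,\dots,x_T^*$, and $N=0$ elsewhere. Let $\xi=1$ with probability $4a/(1+2a)$, and $\xi=-4a/(1-2a)$ otherwise. Lemma A.4 applies, and the non-clock gradient at $x_t^*$ is $1/2$ or $-a$, respectively.

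Let $\tau$ be the first time at which $\xi_t=1$, so that $x_t=x_t^*$ for $t\le\tau$. For $t\ge\tau$ we have $u_t\ge c/2\ge u_t^*$. Whenever also $g_t\ge0$, we have $m_t>m_t^*$ and hence $y_{t+1}-y_t<y_{t+1}^*-y_t^*$. The clock rules out $x_t=x_j^*$ for $j\ne t$. By induction, for every $t>\tau$ we have $y_t<y_t^*$ and $g_t=H'(y_t)\in[0,a]$. Consequently $\|g_{1:T,i}\|_2^2\le1/4+Ta^2\le1$, which gives (5).

**Time spent on the slope.** Let $J=\lfloor1/(8a)\rfloor\ge1/(16a)$. The event $\tau>J$ has probability at least $1-4aJ\ge1/2$, and we work on this event. For $t\le\tau$ we have $y_t\ge0$.

For $t>\tau$, each of the first $J$ steps raised $y$ by at least $(1-\beta_1)\alpha a^{1-r}$. Downward steps occur only from time $\tau$ on, when the effective learning rate is at most $2\alpha/c$. Moreover, $\sum_{j<t}(m_j)_+\le\sum_{j<t}(g_j)_+\le1/2+at$. Hence
$$\frac{y_t}{\alpha}\ge\frac{(1-\beta_1)a^{-r}}{16}-\frac{1+2at}{c}.$$

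Put $c_1=c(1-\beta_1)/32$. If $c_1a^{-r}\ge1$, the right side is nonnegative for $t\le c_1a^{-1-r}/2$. If $c_1a^{-r}<1$, then $J\ge c_1a^{-1-r}/16$. In both cases $H'(y_t)=a$ for all $t\le T$ with $t\le\max\{2,c_1a^{-1-r}/16\}$. Therefore
$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2\ge\frac{(d-1)a^2}{6}\min\Big\{1,\frac{c_1a^{-1-r}}{16T}\Big\}\ge c_*\min\Big\{\Delta,\frac{\Delta^{1/2-p}d^{1/2+p}}T\Big\}.\qquad∎$$

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Fix a coordinate. By (3) and (4), $\hat v_t$ is nondecreasing and at most $1$. For $j\le t$,
$$u_t^2\ge c^2g_j^2+\epsilon\ge c^2(g_j^2+\epsilon).$$
Since $m_t$ is a combination of $g_1,\dots,g_t$ with nonnegative weights of sum at most $1$, the pointwise claims follow.

Let $\phi(y)=y/(y+\epsilon)^r$, with $\phi(0)=0$. For $y>0$ it equals $(y+\epsilon)^{1-r}-\epsilon(y+\epsilon)^{-r}$, so it is concave and nondecreasing on $[0,\infty)$. Jensen's inequality gives $m_t^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}g_j^2$. Hence
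$$\frac{m_t^2}{u_t^{2r}}\le\frac{1-\beta_1}{c^2}\sum_{j\le t}\beta_1^{t-j}\phi(g_j^2).$$
Sum over times and coordinates. Concavity and Assumption 4.3 then yield
$$\sum_t\mathbb E\|S_t\|_2^2\le\frac{\alpha^2}{c^2}\sum_{j,i}\mathbb E\phi(g_{j,i}^2)\le\frac{\alpha^2dT\phi(\sigma^2)}{c^2}=\frac W{c^2}.\qquad∎$$

### B.2 Proof of Lemma A.2

Fix a coordinate and write $a=a_t$, $g=g_t$, $m=m_{t-1}$, $u=u_{t-1}$ and $u'=u_t$. We may assume $a\ne0$. Let $Q(y)=(y^{-r}-\delta^{-r})_+$ for $y>0$, and $Q(0)=0$. Note that $m=0$ if $u=0$, and $g=0$ if $u'=0$. Therefore
$$a\Big(\frac{\alpha g}{u'^{\,r}}-bn_t\Big)=I_1+\alpha I_2,$$
where
$$I_1=agD_{t-1}-a(g+bm)(D_{t-1}-D_t),\qquad I_2=agQ(u')-abm\big(Q(u)-Q(u')\big).$$

**Bounding term $I_1$.** We have $\mathbb E_tg=a$, $|g+bm|\le1+b$ and $D_t\le D_{t-1}$. So
$$\mathbb E_tI_1\ge D_{t-1}a^2-(1+b)|a|\,\mathbb E_t[D_{t-1}-D_t].$$

**Bounding term $I_2$.** For $0<y\le y'$,
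$$yQ(y)\le\delta^{1-r},\qquad0\le yy'\big(Q(y)-Q(y')\big)\le\delta^{1-r}(y'-y).\tag{16}$$
Both claims are trivial if $y\ge\delta$. Otherwise they follow from $y^{1-r}\le\delta^{1-r}$ and
$$Q(y)-Q(y')\le y^{-r}\big(1-(y/y')^r\big)\le y^{-r}(1-y/y').$$

Suppose first that $|a|\le2u/c$, so that $u>0$. Write
$$I_2=agQ(u)-a(g+bm)\big(Q(u)-Q(u')\big).$$
The first term has conditional mean $a^2Q(u)\ge0$. Lemma A.1 gives $|a(g+bm)|\le2(1+b)uu'/c^2$. By (16),
$$\mathbb E_tI_2\ge-\frac{2(1+b)}{c^2}\delta^{1-r}\,\mathbb E_t[u'-u].\tag{17}$$

Suppose instead that $|a|>2u/c$. Since $c|a|\le c\,\mathbb E_t|g|\le\mathbb E_tu'$, we have $\mathbb E_t[u'-u]\ge c|a|/2$. Lemma A.1 and (16) give $|I_2|\le(1+b)|a|\delta^{1-r}/c$. So (17) holds again.

Adding the bounds for $I_1$ and $\alpha I_2$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

If $t\ge K$, some $j\in\{t-K+1,\dots,t\}$ satisfies $D_{j-1}a_j^2\le A/K$. Since $D_{j-1}\ge D_{t-1}$, this gives $|a_j|\le\sqrt{A/(KD_{t-1})}$. If $t<K$, take $j=1$. In both cases $|a_t-a_j|\le\sqrt{KV}$ by Cauchy–Schwarz. Thus
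$$|a_t|\le\sqrt{\frac{A}{KD_{t-1}}}+\sqrt{KV}+|a_1|.$$
Multiply by $D_{t-1}-D_t$ and sum over $t$. The claim follows from $\sum_t(D_{t-1}-D_t)\le M$ and
$$\sum_t\frac{D_{t-1}-D_t}{\sqrt{D_{t-1}}}\le2\sum_t\big(\sqrt{D_{t-1}}-\sqrt{D_t}\big)\le2\sqrt M.\qquad∎$$

### B.4 Proof of Lemma A.4

With the oracle $\nabla f+\xi N$, the algorithm can query only a finite set $Z$ of points in $T$ steps. For $z\in Z$, choose smooth functions $\chi_z:\mathbb R^d\to[0,1]$ with disjoint compact supports and $\chi_z=1$ near $z$. Set
$$\varphi(x)=\sum_{z\in Z}\rho\,\chi_z(x)\sin\big(\langle N(z),x-z\rangle/\rho\big).$$
Then $\nabla\varphi(z)=N(z)$ on $Z$, so the two oracles generate the same runs. Also
$$\|\nabla\varphi(x)\|_\infty\le3/4+\rho\max_{z,y}\|\nabla\chi_z(y)\|_\infty,$$
which is at most $7/8$ for small $\rho>0$. ∎

### B.5 Proof of Lemma A.5

Let $\psi(\theta)=\int_0^\theta e^{\sin y}\,dy$. Its first three derivatives are bounded, $e^{-1}\le\psi'\le e$, and $\psi''=\psi'\cos\theta$. By (10), $|\zeta_{t+1}-\zeta_t|\le4\sqrt h$.

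Expand $\psi$ to second order at $\zeta_t$ and take the conditional expectation. Then replace $\zeta_t$ by $\theta_t$ in the derivatives. With $C_\Gamma$ depending only on $\Gamma$, we obtain
$$\mathbb E_t[\psi(\zeta_{t+1})-\psi(\zeta_t)]\ge h\psi'(\theta_t)\Big(2\cos^2(\theta_t/2)\cos\theta_t-F'(\theta_t)-\lambda_t\Big)-C_\Gamma h^{3/2}.$$
The potential was chosen so that
$$2\cos^2(\theta/2)\cos\theta=\cos\theta+\tfrac12\cos2\theta+\tfrac12=F'(\theta)+\tfrac12.$$
The conditional drift is therefore at least $0.49h/e-C_\Gamma h^{3/2}$. This is at least $h/6$ if $h_0$ is small enough.

Each increment of $\psi(\zeta_t)$ has absolute value at most $11\sqrt h$. For $t\ge4$, the difference $\psi(\zeta_t)-\psi(\zeta_2)$ is thus at least $ht/12$ plus a mean-zero martingale of variance at most $121ht$. Chebyshev's inequality gives
$$\mathbb P\big(\psi(\zeta_t)-\psi(\zeta_2)<ht/24\big)\le\frac{121\cdot576}{ht}.$$
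Outside this event, $\zeta_t-\zeta_2\ge ht/(24e)\ge ht/66$, and so $\theta_t-\theta_1\ge ht/66-2\Gamma$. The lemma follows with $\Lambda_0=\max\{1.4\cdot10^5,\,400\Gamma\}$. ∎
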